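\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Span}{span}

\title{The Stable Risk Shadow of Principal Component Analysis: Why It Takes Two Principal Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) may keep a subspace that is independent of a label, although another subspace of the same dimension separates the classes perfectly. Both are exact properties of single subspaces, whereas any subspace used in practice is estimated. We determine when the two properties can survive perturbation together. Given two $r$-dimensional subspaces of $\R^d$, some distribution erases the label on a neighborhood of the first and separates the classes on a neighborhood of the second if and only if at least two principal angles between them are nonzero. Such \emph{stable Risk Shadows} therefore exist exactly when $2\le r\le d-2$. In this range we construct smooth distributions on which sample PCA, Tail-Preserving PCA and Expectile PCA retain exactly zero information about the label, almost surely for all large samples, while an open set of subspaces has zero risk. In ranks $1$ and $d-1$ no distribution has both stable properties, however heavy its tails.
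\end{abstract}

\section{Introduction}

PCA chooses a subspace without looking at labels, so it can discard everything a classifier needs. Tembine \cite{tembine} calls this failure the \emph{Risk Shadow} and studies three responses. Tail-Preserving PCA (TP-PCA) upweights the rare classes. Expectile PCA (exPCA) minimizes an expectile of the reconstruction error. The supervised method exp2PCA minimizes an expectile of the misclassification cost.

The strict dominance theorem for exp2PCA in \cite{tembine} rests on two axioms. \emph{Information Erasure} says that the PCA projection is independent of the critical event. \emph{Subspace Discriminability} says that another projection of the same rank maps the critical class and the other classes to disjoint sets. Each axiom concerns one subspace. A user never holds either subspace exactly, because each is computed from a sample and rounded. This leads to our question.

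\begin{quote}
\textit{Can Information Erasure and Subspace Discriminability both hold on open sets of subspaces?}
\end{quote}

Each axiom can be made stable by itself, but the known mechanisms conflict. Stable separation is easy for compactly supported classes. Stable erasure requires heavy tails, and these tend to make the projected classes overlap.

The answer depends only on the relative position of the two subspaces.

\begin{quote}
\textit{The two axioms can be stable together exactly when the erasing subspace and the separating subspace differ in at least two directions.}
\end{quote}

\subsubsection*{Related Work on Distributions with Equal Projections}

A first line of work concerns uniqueness. A law is determined by all its one-dimensional projections \cite{cw}. Under Carleman's moment condition, any set of directions not contained in a projective hypersurface suffices \cite{cfr}. This is why stable erasure needs heavy tails. Recent papers treat quantitative stability \cite{stability} and structured families \cite{fmr,vandermeulen}. Our uniqueness theorem assumes no moments and no parametric form. It uses only the position of the two supports relative to each other.

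A second line concerns counterexamples. For \emph{finitely many} directions, there are laws with disjoint finite supports and equal projections; see \cite{heppes} and \cite[Prop.~2.3]{stability}. These give stable separation but not stable erasure. B\'elisle, Mass\'e and Ransford \cite{bmr} construct mutually singular laws whose projections agree on an \emph{open} set of directions; see also \cite{cfr}. This is the closest earlier result. It gives stable erasure, but the singularity it asserts is in the ambient space, before any compression. To our knowledge, no earlier example has equal projections on one open set of $r$-dimensional subspaces and disjointly supported projections on another, and no obstruction to this was known.

A third line supplies tools. Homogeneous functions of integer degree are classical null functions of the exterior Radon transform; see Boman and Lindskog \cite{bl}. Our construction also depends on an integer exponent. The use of analytic wave front sets to prove support theorems for Radon transforms is due to Boman and Quinto \cite{bq}. We use their method, through two results in \cite{hormander}, in the first step of our impossibility proof.

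\subsubsection*{Contributions}
\begin{enumerate}
\item We construct explicit laws, with any number of classes and any priors, for which both axioms are stable (Theorem~\ref{thm:model}).
\item We prove a Cram\'er--Wold theorem in the plane without moment assumptions (Theorem~\ref{thm:plane}).
\item We deduce the exact criterion for stability of both axioms (Theorem~\ref{thm:main}).
\item We show that one law can place PCA, TP-PCA at every weight, exPCA at every level $\tau\ge1/2$, and their sample versions inside the shadow (Theorem~\ref{thm:pca}).
\end{enumerate}

\section*{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$X\in\R^d$, $Y\in\{1,\dots,K\}$ & Features and label\\
$\mu_k$, $S_k$ & Law of $X$ given $Y=k$, and its closed support\\
$\hat\mu(\theta)=\int e^{-i\langle\theta,x\rangle}d\mu(x)$ & Fourier transform\\
$\Gr(d,r)$ & Grassmannian of $r$-dimensional subspaces of $\R^d$\\
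$\Pi_E$ & Orthogonal projection onto $E$\\
$e_\tau$ & Expectile at level $\tau\in[1/2,1)$\\
$\mathcal R^*_\tau(E)$ & Least expectile of the misclassification cost given $\Pi_EX$\\
$\rho(u)$ & $\sqrt{1+|u|^2}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Problem Formulation}

Let $K\ge2$ and $1\le r\le d-1$, and let every class have positive probability. The costs satisfy $C_{kk}=0$ and $C_{jk}>0$ for $j\ne k$.

\subsection{The Expectile Risk}

The expectile of an integrable $Z$ is the unique $e$ with $\tau\E(Z-e)_+=(1-\tau)\E(e-Z)_+$. It has the dual form \cite{bellini}
\begin{equation}\label{eq:dual}
e_\tau(Z)=\max\Bigl\{\frac{\E[wZ]}{\E[w]}:\ 1-\tau\le w\le\tau\Bigr\}.
\end{equation}
Indeed, the maximum of $\E[w(Z-e)]$ over such random weights is $\tau\E(Z-e)_+-(1-\tau)\E(e-Z)_+=0$. Thus $e_\tau$ is monotone, subadditive, and at least the mean. Following \cite{tembine}, put
\[
\mathcal R^*_\tau(E)=\inf_h e_\tau\bigl(C_{h(\Pi_EX),Y}\bigr),
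\]
where $h$ ranges over Borel classifiers. The method exp2PCA minimizes this over $\Gr(d,r)$.

\subsection{The Stable Risk Shadow}

\begin{definition}[Dark, Clear and Riskless Subspaces]
A subspace $E$ is \emph{dark} if $\Pi_EX$ is independent of $Y$. It is \emph{clear} if the sets $\Pi_E(S_k)$ are pairwise disjoint. It is \emph{riskless} if $\mathcal R_\tau^*(E)=0$. A property holds \emph{stably} at $E\in\Gr(d,r)$ if it holds on a neighborhood of $E$. A law casts a \emph{stable Risk Shadow} in rank $r$ if $\Gr(d,r)$ contains both a stably dark and a stably clear subspace.
\end{definition}

When $Y$ is the indicator of the critical class, dark and clear are exactly the two axioms of \cite{tembine}. We record three elementary facts.
\begin{itemize}
\item $E$ is dark if and only if $\hat\mu_1=\dots=\hat\mu_K$ on $E$.
\item A clear subspace is riskless, since the sets $\Pi_E(S_k)$ are $\sigma$-compact and so define a Borel classifier. On a riskless subspace the projected class laws are mutually singular, since $e_\tau$ dominates the mean.
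\item On a dark subspace no classifier beats the best constant. Its loss is distributed as a mixture of the losses of constant rules, and $e_\tau(Z)\le t$ is a linear condition on the law of $Z$.
\end{itemize}

\subsection{Latent-Factor Model}

The latent-factor model of \cite{tembine} never casts a stable Risk Shadow over its PCA subspace.

\begin{proposition}[Instability under Independent Factors]\label{prop:latent}
Let $E_0\in\Gr(d,r)$ and $X=X'+X''$, where $X'\in E_0$ and $X''\in E_0^\perp$ are independent and $Y$ is a function of $X''$. If $E_0$ is stably dark, then the characteristic function of $X'$ on $E_0$ has compact support, and no element of $\Gr(d,r)$ is stably riskless.
\end{proposition}

\begin{proof}
For $\xi\in E_0$ and $t\in E_0^\perp$ we have $(\hat\mu_1-\hat\mu_2)(\xi+t)=\varphi(\xi)h(t)$. Here $\varphi$ is the Fourier transform of the law of $X'$, and $h(t_0)\ne0$ for some $t_0$. Stable darkness gives $\beta>0$ such that the product vanishes for $|t|\le\beta|\xi|$. Hence $\varphi(\xi)=0$ for $|\xi|\ge|t_0|/\beta$.

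So $X'$ has a real-analytic density, which is positive almost everywhere. For a dense set of $L\in\Gr(d,r)$, the map $\Pi_L:E_0\to L$ is bijective. For these $L$, the vector $\Pi_LX'+\Pi_LX''$ has an almost everywhere positive density in every class, so $L$ is not riskless.
\end{proof}

\section{Construction of a Stable Risk Shadow}

We use factors that are uncorrelated but dependent. A Student vector sets the scale of two further coordinates, and the label sets their direction.

\begin{lemma}[Sheared Student Laws]\label{lem:student}
Let $m>p\ge1$ with $m$ even, and let $U\in\R^p$ have density $c\,\rho(u)^{-m}$. For $v\in\R^p$ with $|v|<1$, the vector $U+\rho(U)v$ has a continuous density $f_v$. For each $y$, the function $v\mapsto f_v(y)+f_{-v}(y)$ is a polynomial of degree at most $m-2$.
\end{lemma}

\begin{proof}
Since $\rho$ is $1$-Lipschitz, the contraction principle shows that $u\mapsto y=u+\rho(u)v$ is a bijection. Its Jacobian determinant is $1+\langle u,v\rangle/\rho(u)>0$. Put
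\[
s=1/\rho(u),\qquad q=1+|y|^2,\qquad b=\langle y,v\rangle,\qquad D=b^2+q(1-|v|^2).
\]
The identity $\rho^2=1+|y-\rho v|^2$ becomes $qs^2-2bs-(1-|v|^2)=0$, so $s=(b+\sqrt D)/q$. The Jacobian equals
\[
1-|v|^2+bs=qs^2-bs=s\sqrt D .
\]
Therefore $f_v(y)=c\,s^{m-1}/\sqrt D=c\,q^{1-m}(\sqrt D+b)^{m-1}/\sqrt D$. Replacing $v$ by $-v$ changes the sign of $b$ and fixes $D$. Hence
\[
f_v(y)+f_{-v}(y)=2c\,q^{1-m}\sum_{j=0}^{(m-2)/2}\binom{m-1}{2j}b^{2j}D^{(m-2)/2-j}.
\]
Here $b$ is linear and $D$ is quadratic in $v$.
\end{proof}

\begin{remark}
The square root cancels because we sum over both roots of a quadratic, with the reciprocal of its derivative as weight. This is the mechanism of the Euler--Jacobi residue formula \cite[Ch.~5]{gh}, which suggested the construction.
\end{remark}

\begin{definition}[Polygon Model]
Let $p=d-2\ge1$. Fix a two-dimensional subspace $F\subset\R^d$, identified isometrically with $\mathbb C$. Fix also a linear isomorphism $M:\R^p\to F^\perp$, a number $\eta>0$, and an even $m>p$. Take the following independent variables:
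\begin{itemize}
\item the label $Y$, with any priors;
\item $U$ as in Lemma~\ref{lem:student};
\item $J$ uniform on $\{0,\dots,m-1\}$;
\item $N\in\R^d$ with a smooth radial density supported in the ball of radius $\eta/(2Km)$.
\end{itemize}
Define
\[
W=\exp\Bigl(2\pi i\,\frac{KJ+Y}{Km}\Bigr)\in F,\qquad X=MU+\eta\,\rho(U)\,W+N .
\]
\end{definition}

In each class, $W$ is uniform on the vertices of a regular $m$-gon. The classes differ by a rotation of this polygon.

\begin{theorem}[Stable Erasure with Stable Separation]\label{thm:model}
In the polygon model the following statements hold.
\begin{enumerate}
\item[(i)] Every class has a $C^\infty$ density, and $\E|X|^a<\infty$ for $0<a<m-p$.
\item[(ii)] Every subspace contained in $\Gamma=\{\theta:\ \eta|\Pi_F\theta|\le|M^\top\theta|\}$ is dark.
\item[(iii)] Every subspace $L$ with $\|\Pi_F(I-\Pi_L)\|\le\dfrac{\eta}{2Km(\|M\|+2\eta)}$ is clear.
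\end{enumerate}
In particular, every subspace containing $F$ is stably clear.
\end{theorem}

\begin{proof}
(i) Smoothness comes from convolution with the density of $N$. The moment bound follows from $|X|\le(\|M\|+2\eta)\rho(U)$.

(ii) Put $\xi=M^\top\theta$ and $t=\eta\Pi_F\theta$, and first suppose $|t|<|\xi|$. Then
\[
\langle\theta,X-N\rangle=\bigl\langle\xi,\;U+\rho(U)v(W)\bigr\rangle,\qquad v(w)=\frac{\langle t,w\rangle}{|\xi|^2}\,\xi .
\]
The map $v$ is real-linear and $|v(W)|<1$. Since $m$ is even, each polygon is symmetric under $w\mapsto-w$. Given $Y=k$, the density of $U+\rho(U)v(W)$ at $y$ is therefore the average over the $k$th polygon of
\[
w\longmapsto\tfrac12\bigl(f_{v(w)}(y)+f_{-v(w)}(y)\bigr).
\]
By Lemma~\ref{lem:student}, this is a polynomial in $w$ and $\bar w$ of degree less than $m$. For $j+l<m$, the average of $w^j\bar w^l$ over any regular $m$-gon inscribed in the unit circle is $1$ if $j=l$ and $0$ otherwise. So the density does not depend on $k$, and neither does $\hat\mu_k(\theta)$. The case $|t|=|\xi|$ follows by continuity.

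(iii) Every $x\in S_k$ has the form $Mu+\eta\rho(u)w+x_0$, with $w$ in the $k$th polygon and $|x_0|\le\eta/(2Km)$. Hence
\[
\bigl|\Pi_F\Pi_Lx-\eta\rho(u)w\bigr|\le|x_0|+\|\Pi_F(I-\Pi_L)\|\,|x|
\le\frac{\eta\rho(u)}{Km}<\eta\rho(u)\sin\frac{\pi}{Km}.
\]
So $\Pi_F\Pi_Lx$ is nonzero, and its argument differs from that of $w$ by less than $\pi/(Km)$. The possible values of $w$ are the $Km$-th roots of unity. Thus $\Pi_Lx$ determines $w$, and $w$ determines $k$.
\end{proof}

\section{Geometric Rigidity and the Two-Angle Law}

The polygon model stores the label in two coordinates. We now show that no construction can use only one.

\subsection{Propagation of the Support}

We need one external result.

\begin{lemma}[{\cite[Lemma 8.4.17 and Theorem 8.5.6]{hormander}}]\label{lem:H}
Let $\nu$ be a tempered distribution whose Fourier transform is supported in a closed cone $\Gamma_0$. Let $f$ be real-valued and real-analytic near $q\in\supp\nu$, with $\nabla f(q)\ne0$. If $f\le f(q)$ on $\supp\nu$ near $q$, then $\nabla f(q)\in\Gamma_0$.
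\end{lemma}

The first cited result confines the directions of the analytic wave front set of $\nu$ to $\Gamma_0$. The second places $(q,\nabla f(q))$ in that set.

Write points of the plane as $q=(x_q,z_q)$, and call $z_q$ the \emph{height} of $q$.

\begin{lemma}[Tracks]\label{lem:track}
Let $\beta>0$, and let $\nu$ be a finite signed measure on $\R^2$ with $\hat\nu(\xi,t)=0$ for $|t|<\beta|\xi|$. Then every point of $S=\supp\nu$ lies on a \emph{track}, meaning a graph $\{(x,\gamma(x)):x\in\R\}\subset S$ of a $(1/\beta)$-Lipschitz function.
\end{lemma}

\begin{proof}
The hypothesis is invariant under translations and under $x\mapsto-x$. Suppose $0\in S$ and $h>0$. We claim that $S$ meets the segment $\{h\}\times[-h/\beta,h/\beta]$.

If not, there are $\lambda>1/\beta$ and $\varepsilon>0$ such that $S$ misses $\{h\}\times[-\lambda h-\varepsilon,\lambda h+\varepsilon]$. Let $f(x,z)=\lambda x-\sqrt{\varepsilon^2+z^2}$. On the set $S\cap\{x\le h,\ f\ge-\varepsilon\}$ we have $x\ge0$ and $|z|\le\lambda h+\varepsilon$. So this set is compact, contains $0$, and misses the line $x=h$. A maximizer $q$ of $f$ on it is therefore a local maximizer of $f$ on $S$. But $\nabla f(q)=(\lambda,t)$ with $|t|<1<\beta\lambda$, contradicting Lemma~\ref{lem:H}.

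Apply the claim repeatedly in both directions with $h=1/n$. This gives $(1/\beta)$-Lipschitz piecewise linear graphs through the given point, with all vertices in $S$. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly. The limit is a track because $S$ is closed.
\end{proof}

\subsection{Uniqueness in the Plane}

\begin{theorem}[Cram\'er--Wold Theorem for Separated Supports]\label{thm:plane}
Let $\mu_1,\mu_2$ be probability measures on $\R^2$, and let $\beta,\delta>0$. Suppose that
\begin{enumerate}
\item[(a)] $x+sz$ has the same law under $\mu_1$ and $\mu_2$ whenever $|s|<\beta$;
\item[(b)] $|z_a-z_b|\ge\delta|x_a-x_b|$ for all $a\in\supp\mu_1$ and $b\in\supp\mu_2$.
\end{enumerate}
Then $\mu_1=\mu_2$.
\end{theorem}

\begin{proof}
Rescale $x$ so that $\delta=1$; this only changes $\beta$. Suppose $\nu=\mu_1-\mu_2\ne0$, and let $\nu=\nu^+-\nu^-$ be its Jordan decomposition. Put
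\[
A=\supp\nu^+,\qquad B=\supp\nu^-,\qquad S=A\cup B .
\]
Both $A$ and $B$ are nonempty, and (a) and (b) hold for the pair $\nu^+,\nu^-$. By (a), $\hat\nu$ vanishes on the cone $|t|<\beta|\xi|$, so Lemma~\ref{lem:track} applies.

\emph{Step 1: $\nu$ has no atoms, and $A$ and $B$ are unbounded.}
Let $\chi$ be a probability density supported in that cone. For every point $q$,
\[
0=\int\chi(\omega)e^{iT\langle\omega,q\rangle}\hat\nu(T\omega)\,d\omega=\int\hat\chi\bigl(T(q'-q)\bigr)\,d\nu(q')\longrightarrow\nu(\{q\})\quad(T\to\infty).
\]
If one of $A,B$ were bounded, (a) for two values of $s$ would bound the other. Then $\hat\nu$ would be real-analytic and zero on an open set, forcing $\nu=0$.

\emph{Step 2: gates.}
Write $q\preceq q'$ if $z_{q'}-z_q\ge|x_{q'}-x_q|$. This is the coordinatewise order in the coordinates $(z-x,z+x)$. By (b), every point of $A$ is comparable with every point of $B$. Call $c\in\R^2$ a \emph{gate} if it is comparable with every point of $S$. Gates have two properties.
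\begin{enumerate}
\item[(G1)] If $c$ is a gate, then $|x-x_c|\le|z-z_c|$ on $S$. In particular, no point of $S\setminus\{c\}$ has height $z_c$.
\item[(G2)] Between any $a\in A$ and $b\in B$, in the order $\preceq$, there is a gate.
\end{enumerate}
The first restates the definition. For the second, say $b\preceq a$, and let $c$ be the infimum of $A_b=\{a'\in A:b\preceq a'\}$. Then $b\preceq c\preceq a$. A point of $A$ is either in $A_b$, and then above $c$, or below $b$, and then below $c$. A point of $B$ is either above some point of $A_b$, and then above $c$, or below all of $A_b$, and then below $c$.

\emph{Step 3: the vertical line through a gate $c$ contains no point of $S\setminus\{c\}$.}
Translate $c$ to the origin. As there is no atom there, we can choose $s\in(0,\beta)$ such that the lines $x=\pm sz$ are $|\nu|$-null. Let $V_\pm=\{|x|<\pm sz\}$. Integrating $\sgn(x+sz)-\sgn(x-sz)$ and using (a) gives
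\begin{equation}\label{eq:wedge}
\nu(V_+)=\nu(V_-).
\end{equation}
It suffices to show that $S$ misses both wedges.

Suppose $q\in S\cap V_+$, and let $\gamma$ be a track through $q$. Since $z_q>|x_q|/\beta$, this track avoids the origin. By (G1), $\gamma$ has no zero, and so $\gamma(x)\ge|x|$ for all $x$. It therefore attains every height above $z_q$ at least twice. By (G1), no gate is higher than $q$. By (G2), the nonempty set $S\cap\{z>z_q\}$ misses $A$ or misses $B$. These sets are nested, so the alternative is the same for all $q\in S\cap V_+$.

Say they miss $B$. If $b\in B\cap V_+$, take $a\in A$ higher than $b$. The gate between them cannot be higher than $b$, so it equals $b$. Thus $b$ is a gate of maximal height, and by (G1) there is at most one such $b$. Hence $\nu^-(V_+)=0$, and $\nu(V_+)>0$ because the open set $V_+$ meets $S$.

We have shown the following. If $S$ meets $V_+$, then either $\nu(V_+)>0$ and the heights in $B$ are bounded above, or $\nu(V_+)<0$ and the heights in $A$ are bounded above. The same holds for $V_-$ with ``bounded below''. By \eqref{eq:wedge}, if $S$ meets one wedge then it meets both, with the same sign. Then one of $A,B$ has bounded heights, and so is bounded by (G1). This contradicts Step 1.

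\emph{Step 4: there is exactly one gate.}
Some vertical line contains distinct points $a\in A$ and $b\in B$. Otherwise, disintegrate $\nu^+$ and $\nu^-$ over their common $x$-marginal. Almost every pair of conditional laws would be carried by the same single point, giving $\nu^+=\nu^-$.

Exchanging the two measures if necessary, assume $b\preceq a$. Take a gate between them and translate it to the origin. By Step 3, $x_a=x_b\ne0$, and after a reflection we may assume $x_a>0$. Then $z_b<0<z_a$.

Step 3 also shows that every track passes through every gate. So tracks $\gamma_a,\gamma_b$ through $a,b$ vanish at $0$, and by (G1) nowhere else. Hence
\[
\gamma_a(x)\ge x,\qquad\gamma_b(x)\le-x\qquad(x>0).
\]
Over $x>0$ these tracks are disjoint, and together they attain every nonzero height. A second gate $c'$ would lie on both, so $x_{c'}<0$, and $z_{c'}\ne0$ by (G1). Its height would also be attained over $x>0$, contradicting (G1) for $c'$.

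\emph{Step 5: conclusion.}
By (G2) and Step 4, the set $S\cap\{z>0\}$, which contains $a$, misses $B$. Likewise $S\cap\{z<0\}$ misses $A$. The line $z=0$ is $|\nu|$-null by (G1) and Step 1. The bounded function
\[
g(x,z)=\arctan(x+\beta z/2)-\arctan x
\]
has the sign of $z$. So $\int g\,d\nu=\int|g|\,d|\nu|>0$, whereas (a) gives $\int g\,d\nu=0$.
\end{proof}

\subsection{The Exact Criterion}

The number of nonzero principal angles between $E,L\in\Gr(d,r)$ is $r-\dim(E\cap L)$.

\begin{theorem}[Two-Angle Law]\label{thm:main}
Fix $K\ge2$, positive priors, and $L,E_1,\dots,E_\ell\in\Gr(d,r)$ with $\ell\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some class laws, every $E_i$ is stably dark and $L$ is stably clear.
\item[(b)] For some class laws with Lebesgue densities, every $E_i$ is stably dark and $L$ is stably riskless.
\item[(c)] For every $i$, at least two principal angles between $E_i$ and $L$ are nonzero.
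\end{enumerate}
Under (c), the laws can be chosen with $C^\infty$ densities and finite moments up to any prescribed order. In particular, stable Risk Shadows exist in rank $r$ if and only if $2\le r\le d-2$.
\end{theorem}

\begin{proof}
\emph{Sufficiency of (c).} Each $E_i\cap L$ has codimension at least two in $L$. So a generic plane $F\subset L$ satisfies $F\cap E_i=\{0\}$ for all $i$. Use the polygon model with this $F$, an isometry $M$, a large even $m$, and
\[
0<\eta<\min_i\ \min_{\theta\in E_i,\,|\theta|=1}|\Pi_{F^\perp}\theta| .
\]
Every subspace near some $E_i$ then lies in $\Gamma$. Theorem~\ref{thm:model} gives (a), (b) and the regularity.

\emph{A common consequence of (a) and (b).} We claim that $L$ has an open neighborhood $\cO$ such that
\begin{equation}\label{eq:star}
L'\in\cO,\quad a\in S_1,\quad b\in S_2,\quad\Pi_{L'}(a-b)=0\quad\Longrightarrow\quad a=b .
\end{equation}
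Under (a) this is immediate. Under (b), let $\cO$ consist of riskless subspaces. The set $\Omega$ of nonzero vectors orthogonal to some $L'\in\cO$ is open, as one sees by applying small rotations. Suppose $a-b\in\Omega$.

Let $D_k$ be the set where the density of $\mu_k$ is positive. Every neighborhood of a point of $S_k$ contains Lebesgue density points of $D_k$. Choose such points $a'$ of $D_1$ and $b'$ of $D_2$ with $a'-b'\in\Omega$, say $a'-b'\perp L'\in\cO$. The set $D_1\cap(D_2+a'-b')$ has density one at $a'$, and so has positive measure. Translation by $a'-b'$ preserves the fibers of $\Pi_{L'}$. By Fubini's theorem, both projected densities are positive on a subset of $L'$ of positive measure. Then $L'$ is not riskless. This contradiction proves \eqref{eq:star}.

\emph{Necessity of (c).} Let $E=E_i$. No subspace is both dark and riskless, so $E\ne L$. Suppose $H=E\cap L$ has dimension $r-1$. Write $E=H\oplus\Span(e)$ and $L=H\oplus\Span(l)$ with $e,l\perp H$. For some $\beta,\delta>0$,
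\[
H\oplus\Span(e+sl)\ \text{ is dark for }|s|<\beta,\qquad H\oplus\Span(l+s'e)\in\cO\ \text{ for }|s'|<\delta .
\]
The law of $\Pi_HX$ is the same in all classes. Let $\mu_k^u$ be the conditional law of $(x,z)=(\langle e,X\rangle,\langle l,X\rangle)$ given $\Pi_HX=u$ and $Y=k$. We check the hypotheses of Theorem~\ref{thm:plane} for $\mu_1^u,\mu_2^u$ and almost every $u$.

By darkness, outside one null set of $u$, the laws of $x+sz$ agree for all rational $|s|<\beta$. By continuity they agree for all $|s|<\beta$.

Next let $a\in S_1$ and $b\in S_2$ satisfy $\Pi_Ha=\Pi_Hb=u$. Suppose $|\langle l,a-b\rangle|<\delta|\langle e,a-b\rangle|$. Then $a\ne b$, and $a-b$ is orthogonal to $H$ and to $l+s'e$ for some $|s'|<\delta$. This contradicts \eqref{eq:star}. The opposite inequality is a closed condition, so it passes to the supports of $\mu_1^u$ and $\mu_2^u$ for almost every $u$.

Theorem~\ref{thm:plane} gives $\mu_1^u=\mu_2^u$ for almost every $u$. Thus $\Pi_LX$ has the same law in classes $1$ and $2$, although $L$ is riskless. This proves (c).

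Finally, the largest value of $r-\dim(E\cap L)$ is $\min(r,d-r)$.
\end{proof}

\section{PCA, TP-PCA and exPCA Inside the Shadow}

Recall the methods of \cite{tembine}. TP-PCA applies centered PCA after giving weight $1+\alpha$ to a fixed set of rare classes. The method exPCA minimizes $e_\tau(|X-\Pi_EX|^2)$ over $\Gr(d,r)$. Sample versions use the empirical law of $n$ independent copies of $(X,Y)$.

\begin{theorem}[Exact Erasure by Estimated Subspaces]\label{thm:pca}
Let $2\le r\le d-2$ and $\varepsilon>0$, and fix the priors. There is a polygon model, with finite moments up to any prescribed order, and an open set $\cO\subset\Gr(d,r)$ of dark subspaces with the following properties.
\begin{enumerate}
\item[(i)] PCA retains at least a fraction $1-\varepsilon$ of the variance.
\item[(ii)] $\cO$ contains the PCA subspace, the TP-PCA subspace for every $\alpha>0$, and every exPCA minimizer for every $\tau\in[1/2,1)$.
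\item[(iii)] Fix $\tau$. Almost surely, for all large $n$, $\cO$ contains the sample PCA subspace, the sample TP-PCA subspaces for all $\alpha>0$, and all sample exPCA minimizers.
\item[(iv)] A uniformly random element of $\Gr(d,r)$ is dark with probability at least $1-\varepsilon$.
\item[(v)] The exp2PCA risk is zero on a nonempty open subset of $\Gr(d,r)$.
\end{enumerate}
\end{theorem}

Thus, given a training sample as in (iii), the compressed features of a new observation have mutual information exactly zero with its label.

\begin{proof}
Let $E_0$ be spanned by the first $r$ coordinate vectors and $F$ by the last two. Take a large even $m>p+2$ and $0<\eta\le\sigma\le1/(12\sqrt m)$. Set
\[
Mu=(u_1,\dots,u_r,\sigma u_{r+1},\dots,\sigma u_p,0,0).
\]
Let $\vartheta(E)$ be the largest principal angle between $E$ and $E_0$, and let $\cO=\{\vartheta<\pi/4\}$. A unit vector $\theta\in E\in\cO$ satisfies $|M^\top\theta|\ge|\Pi_{E_0}\theta|>1/\sqrt2>\eta$. By Theorem~\ref{thm:model}, $\cO$ consists of dark subspaces and (v) holds.

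\emph{PCA and TP-PCA.} The Student law has $\E U_1^2=1/(m-p-2)$, so $\E\rho(U)^2=(m-2)\E U_1^2$. In every class, $W$ has mean zero and covariance $I_2/2$. So all classes have mean zero and the same covariance
\[
\Sigma=\E U_1^2\cdot\operatorname{diag}\Bigl(I_r,\ \sigma^2I_{p-r},\ \tfrac12\eta^2(m-2)I_2\Bigr)+\E N_1^2\cdot I_d .
\]
Its leading $r$-dimensional eigenspace is $E_0$, with a spectral gap. Reweighting the classes does not change $\Sigma$.

Write $X=X_0+T$ with $X_0=(U_1,\dots,U_r,0,\dots,0)$. Then $|T|\le3\sigma\rho(U)$. The discarded fraction of the variance is at most $\E|T|^2/\E|X_0|^2\le9\sigma^2m$. This gives (i) for small $\sigma$.

The empirical mean and covariance of each class converge almost surely to $0$ and $\Sigma$. The covariance of a mixture of the empirical class laws therefore converges to $\Sigma$ uniformly in the mixing weights. The spectral gap gives (iii) for PCA and TP-PCA.

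\emph{exPCA.} By \eqref{eq:dual}, $\|V\|_\tau=e_\tau(|V|^2)^{1/2}$ is a supremum of weighted $L^2$ norms, and so is a norm. Let $E$ be a minimizer and $Q=I-\Pi_E$. Comparison with $E_0$ gives $\|QX\|_\tau\le\|T\|_\tau$. Hence
\[
\|QX_0\|_\tau\le2\|T\|_\tau\le6\sigma\|\rho(U)\|_\tau .
\]
Let $a\in E_0$ be a leading unit right singular vector of $Q|_{E_0}$. Then $|QX_0|\ge\sin\vartheta(E)\,|\langle a,X_0\rangle|$, and $\langle a,X_0\rangle$ has the law of $U_1$. Subadditivity and $e_\tau(U_1^2)\ge1/(m-p-2)$ give
\[
\|\rho(U)\|_\tau^2\le1+p\,e_\tau(U_1^2)\le(m-2)\,e_\tau(U_1^2).
\]
Therefore $\sin\vartheta(E)\le6\sigma\sqrt m\le1/2$, whatever $\tau$ is. This completes (ii).

Now fix $\tau$. For each $E$, the sample objective converges almost surely to the population objective, by the strong law applied to the strictly monotone equation defining the expectile. By \eqref{eq:dual}, its square root is Lipschitz in $\Pi_E$ with constant $\bigl(\frac{\tau}{1-\tau}\cdot\frac1n\sum_i|X_i|^2\bigr)^{1/2}$, which is almost surely bounded. So the convergence is almost surely uniform on $\Gr(d,r)$. On the compact complement of $\cO$, the population objective strictly exceeds its minimum. This completes (iii).

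\emph{Random subspaces.} Since $r\le d-2$, almost every $E$ meets $F$ only at $0$. Such an $E$ lies in $\Gamma$ for all small $\eta$. With $\sigma$ fixed, a small enough $\eta$ gives (iv).
\end{proof}

\section{Explicit Synthetic Benchmarks}

\subsection{Example 1: Two Hexagons ($d=4$, $r=2$)}

By Theorem~\ref{thm:main}, dimension four is the smallest possible. Take $K=2$ and $m=6$, and omit the noise $N$, which served only for smoothness:
\[
X=\bigl(U,\ \eta\rho(U)W\bigr),\qquad U\sim\frac{2}{\pi}(1+|u|^2)^{-3}\,du .
\]
Here $W$ is a twelfth root of unity with $W^6=(-1)^Y$. For $\eta^2<1/2$, PCA keeps the $U$-plane and retains the fraction $1/(1+2\eta^2)$ of the variance.

Measure the distance between planes by their largest principal angle. By the proof of Theorem~\ref{thm:model}(ii), every plane within $\arctan(1/\eta)$ of the PCA plane is dark. A plane within $\arctan(\eta\sin\frac\pi{12})$ of $F$ reveals $\zeta=\eta\rho(U)W+GU$ for a matrix $G$ with $\|G\|\le\eta\sin\frac\pi{12}$. Then $\sgn\operatorname{Re}\zeta^6=(-1)^Y$ on the whole support, so the plane is clear.

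\begin{center}
\begin{tabular}{cccc}
\toprule
$\eta$ & Variance retained & Dark within (of PCA plane) & Clear within (of $F$)\\
\midrule
$1/2$ & $66.7\%$ & $63.4^\circ$ & $7.37^\circ$\\
$1/10$ & $98.0\%$ & $84.2^\circ$ & $1.48^\circ$\\
$1/2000$ & $99.99995\%$ & $89.97^\circ$ & $0.0074^\circ$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Example 2: No Uniform Risk Floor ($d=2$, $r=1$)}

In the plane, Theorem~\ref{thm:main} forbids zero risk on an arc of lines when another arc is dark and the classes have densities. This cannot be strengthened to a positive lower bound depending only on the arcs.

\begin{proposition}\label{prop:floor}
Let $\mathcal I,\mathcal J\subset\Gr(2,1)$ be disjoint closed arcs, and let $\varepsilon>0$. There are two class laws with smooth densities such that every line in $\mathcal J$ is dark, while on every line in $\mathcal I$ a threshold rule has both error probabilities at most $\varepsilon$.
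\end{proposition}

\begin{proof}
After a linear change of coordinates, the directions $(\xi,\omega)$ satisfy $\xi\omega>0$ on $\mathcal I$ and $\xi\omega<0$ on $\mathcal J$. Let $\chi\in C_c^\infty(\R)$ be real, even, and equal to $1$ near $0$. Define $k$ by $\hat k(\xi)=-i\pi\sgn(\xi)\chi(\xi)$. It is the convolution of $\mathrm{p.v.}\,1/u$ with an even Schwartz function of integral one. So $k$ is real and smooth, and $k(u)=1/u+O(u^{-2})$ at infinity.

For $R>1$, put $k_R=k-R^{-1}k(\cdot/R)$. It differs from $u^{-1}\mathbf 1_{\{1<|u|<R\}}$ by $O(1)$ in $L^1$, uniformly in $R$.

Let $G(\xi,\omega)=\hat k(\xi)+\hat k(\omega)$. Let $\psi$ be a smooth real even function of the direction, equal to $1$ on $\mathcal J$ and supported in directions with $\xi\omega<0$. Then $\psi G$ vanishes near $0$ and near infinity, and it is smooth, odd and purely imaginary. Hence $\psi G=\hat g$ for a real Schwartz function $g$. The signed measure
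\[
\nu_R=k_R\otimes\delta_0+\delta_0\otimes k_R-g+R^{-2}g(\cdot/R)
\]
has Fourier transform $(1-\psi)\bigl(G-G(R\,\cdot)\bigr)$, which vanishes on every line in $\mathcal J$. So $\nu_R^+$ and $\nu_R^-$ have equal mass. Normalize them to obtain class laws for which $\mathcal J$ is dark.

In total variation, $\nu_R$ is within $O(1)$ of the measure with density $u^{-1}\mathbf 1_{\{1<|u|<R\}}$ on each axis. The total variation of the latter is $4\log R$. So, up to probability $O(1/\log R)$, one class lies on the positive half-axes and the other on the negative half-axes, at distance at least $1$ from the origin. For directions in $\mathcal I$, the sign of the projection separates these sets with a uniform margin. Take $R$ large and convolve both laws with the same smooth density of small support.
\end{proof}

\section{Conclusion and Future Outlook}

The two axioms behind the Risk Shadow can hold on open sets exactly when the subspaces involved have at least two nonzero principal angles. They are never both stable in rank one, in corank one, or in the independent-factor model. In every rank from $2$ to $d-2$ they can be, and exact erasure then persists under sampling error, class reweighting, and the passage from mean to expectile reconstruction error.

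\subsection*{Limitations and Future Research Directions}

Our examples have polynomial tails of arbitrarily high order. Some heaviness is unavoidable by \cite{cfr}, but we do not know whether a stable Risk Shadow can have all moments finite.

The one-angle obstruction holds for all laws when separation means disjoint projected supports, as it does in \cite{tembine}. When separation means only zero risk, we proved it for laws with densities. The zero-risk version for singular laws remains open.

\end{document}
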